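# ON THE MESH DEPENDENCE OF NEWTON'S METHOD UNDER AN UNBOUNDED ω-CONDITIONED SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's method for $x''+f(x)=0$ with nonzero Dirichlet data, near a regular sign-changing solution. Here $f(0)=0$, and $|f''(t)|$ is comparable near $0$ to $\omega(|t|)$, with $\omega$ nonincreasing and integrable. The convergence is locally quadratic. We determine when it remains so, with a constant independent of large $N$, after the Hammerstein form of the problem is discretized by a composite quadrature rule with $N$ equal panels (positive weights, exact for linear functions). In a transversal one-parameter family of boundary data, this happens for almost every parameter if $\omega$ is square integrable near $0$, and for almost none otherwise. For dyadic meshes the dividing condition is $\int_0^1\omega(t)\log(1/t)\,dt<\infty$. For $f(t)=|t|^{1+p}+\lambda t^2$, $0<p<1$, the critical exponent is $p=1/2$, and we compute the Hausdorff dimension of the exceptional parameters.

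*Mathematics Subject Classification*: 65J15, 65R20, 65L12, 11J83.
*Key words and phrases*: Newton's method, ω-conditioned derivative, Hammerstein equation, mesh independence, Diophantine approximation.

## 1. Introduction

This paper deals with the speed at which Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0)\tag{1.1}$$

approaches a zero $x^\star$ of the Hammerstein operator

$$F(x)=x-y-\mathcal Gf(x),\qquad \mathcal Gg(s)=\int_0^1G(s,t)g(t)\,dt,\tag{1.2}$$

on $\mathcal C[0,1]$ with the max norm. Here $G(s,t)=\min(s,t)(1-\max(s,t))$ and $y(s)=\alpha(1-s)+\beta s$. The zeros of $F$ are the solutions of

$$x''+f(x)=0,\qquad x(0)=\alpha,\quad x(1)=\beta.$$

The model nonlinearity is

$$f(t)=|t|^{1+p}+\lambda t^2,\qquad 0<p<1,\quad\lambda\in\mathbb R.\tag{1.3}$$

Ezquerro and Hernández [8] treated such equations under a bound $\|F''(x)\|\le\omega(\|x\|)$, with $\omega$ allowed to be nonincreasing. Argyros and Hilout [4] passed to the condition

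$$\|F'(x_0)^{-1}F''(x)\|\le\omega^\star(\|x-x_0\|),\tag{1.4}$$

with $\omega^\star$ continuous on $[0,\infty)$, in order to obtain quadratic error estimates. Their test problem is (1.3) on positive functions, with $p=\lambda=1/2$ and $\alpha=\beta=1$.

We ask how far the quadratic estimates extend when $x^\star$ crosses the singularity of $f''$. In that case $F'$ is not Lipschitz on any ball about $x^\star$, as one sees by adding small constants to a function that vanishes near a zero of $x^\star$. So (1.4) is not available. Quadratic convergence nevertheless survives for (1.2). The obstruction appears when the integral is replaced by a composite quadrature rule with $N$ panels.

Let $K_N$ be the best constant in the local quadratic estimate for the discrete equation. Suppose that $|f''(t)|$ is comparable to $\omega(|t|)$ near $0$, and that $x^\star$ is a regular sign-changing solution with $\alpha\beta\ne0$. The precise hypotheses are $(\mathcal C_1)$–$(\mathcal C_3)$ below. Statements about parameters refer to a family of boundary data that satisfies the transversality condition $(\mathcal C_4)$. The main results are:

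1. For almost every parameter, $\limsup K_N<\infty$ if and only if $\int_0^1\omega^2<\infty$. For $N=2^n$ the criterion is $\int_0^1\omega(t)\log(1/t)\,dt<\infty$.
2. For (1.3) and the three-point difference scheme, every such solution has $K_N\ge cN^{1-2p}$ for infinitely many $N$. If $p<1/2$, no estimate of order above $p+3/2$ is uniform in $N$.
3. For (1.3) with $p>1/2$, the parameters with $\limsup K_N=\infty$ form a set of Hausdorff dimension $2(1-p)$. The exponent $p=1/2$ used in [4] is critical: there the parameters with $\limsup K_N<\infty$ form a null set of dimension $1$.

Mesh independence of Newton's method is known under Lipschitz conditions that are uniform in the mesh [1], [18]; see [3] for milder differentiability conditions. For semismooth equations, Hintermüller and Ulbrich [10] obtain mesh-independent linear rates, and [16, Ch. 6] works with growth conditions that are uniform in the mesh. We know of no earlier necessary and sufficient condition of the above kind. The closest arithmetic phenomenon occurs in the quadrature of singular integrands; see Remark 2.8.

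Section 2 contains the analysis for general $\omega$. Section 3 applies it to (1.3), and shows that for a class of convex problems the lower bounds are seen by every nontrivial Newton sequence near the solution.

## 2. Convergence analysis of the discretized Newton method

We use the following conditions.

$(\mathcal C_1)$ $f\in C^1(\mathbb R)\cap C^2(\mathbb R\setminus\{0\})$ and $f(0)=0$. There are $C_0,t_0>0$ and a nonincreasing $\omega:(0,\infty)\to(0,\infty)$, integrable on $(0,1)$, such that

$$C_0^{-1}\omega(|t|)\le|f''(t)|\le C_0\,\omega(|t|)\qquad(0<|t|\le t_0).$$

$(\mathcal C_2)$ $\alpha\beta\neq0$, $F(x^\star)=0$, the solution is regular (that is, $F'(x^\star)$ is invertible), and $x^\star$ vanishes somewhere.

By uniqueness for the initial value problem, the zeros of $x^\star$ are simple. We denote them by $\theta_1<\dots<\theta_m$.

$(\mathcal C_3)$ The quadrature rule is

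$$Q_Ng=\frac1N\sum_{j=0}^{N-1}\sum_{\gamma\in\Gamma}w_\gamma\, g\Big(\frac{j+\gamma}N\Big),$$

where $\Gamma\subset[0,1]$ is finite, $w_\gamma>0$, $\sum w_\gamma=1$ and $\sum\gamma w_\gamma=1/2$.

This includes the composite trapezoidal, midpoint, Simpson and Gauss rules. The *nodes* are the points of $(\mathbb Z+\Gamma)/N$ in $(0,1)$. The discrete operator on $\mathcal C[0,1]$ is

$$F_N(x)=x-y-\mathcal G_Nf(x),\qquad \mathcal G_Ng(s)=Q_N\big(G(s,\cdot)g\big).$$

For the trapezoidal rule, $\mathcal G_Ng$ is the piecewise linear function $v$ with $v(0)=v(1)=0$ and $-\Delta_Nv=g$ at the nodes, where

$$\Delta_Nv(s)=N^2\big(v(s-1/N)-2v(s)+v(s+1/N)\big).$$

In this case $F_N(x)=0$ is the three-point difference scheme.

$(\mathcal C_4)$ The data $(\alpha,\beta)$ are $C^1$ functions of a parameter $\tau$ in a compact interval $I$. The solution $x^\star$ depends continuously on $\tau$ and satisfies $(\mathcal C_2)$ for each $\tau$. The function $\varphi=\partial_\tau x^\star$ does not vanish at any zero of $x^\star$.

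The derivative $\varphi$ exists by the implicit function theorem and solves $\varphi''+f'(x^\star)\varphi=0$. Solutions of this equation are determined by their boundary values, and those vanishing at $\theta_i$ form a line. Thus, whenever $(\mathcal C_2)$ holds, $(\mathcal C_4)$ holds on a short segment through $(\alpha,\beta)$ along every line with at most $m$ exceptions.

Below, $c$ and $C$ are positive constants independent of $N$, of $\tau$ and of the Newton iterates, and $a\asymp b$ means $ca\le b\le Ca$. Closed balls are written $\overline U(x,r)$, and $|E|$ is Lebesgue measure. Put

$$\bar\omega(t)=\frac1t\int_0^t\omega\quad(t>0),\qquad\bar\omega(0)=\omega(0+)\le\infty.$$

Then $\bar\omega\ge\omega$, $\bar\omega$ is nonincreasing, and $t\bar\omega(t)$ is nondecreasing for $t>0$. Hence

$$\bar\omega(at)\le\bar\omega(t)\le a\,\bar\omega(at)\qquad(a\ge1).\tag{2.1}$$

We need five lemmas. The first uses the standard stability argument for the Nyström method [2].

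**LEMMA 2.1.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$. For every sufficiently small $r\in(0,1]$ there is $N_0$ such that, for $N\ge N_0$:*

(a) *$\|F_N'(x)\|+\|F_N'(x)^{-1}\|\le C$ on $\overline U(x^\star,2r)$, and the same holds for $F$.*

(b) *$F_N$ has exactly one zero $x_N^\star$ in this ball. It is piecewise linear, $\|x_N^\star-x^\star\|\le CN^{-2}\le r$, and $|(x_N^\star-x^\star)'|\le C/N$ off the nodes.*

(c) *Under $(\mathcal C_4)$, these statements are uniform in $\tau$, and $\partial_\tau x_N^\star\to\varphi$ uniformly on $I\times[0,1]$.*

*Proof.* Let $V=f'(x^\star)$, $Bv=\mathcal G(Vv)$ and $B_Nv=\mathcal G_N(Vv)$. The operators $B_N$ map the unit ball into one bounded set of uniformly Lipschitz functions. Therefore $\|(B-B_N)B_N\|\to0$. The identity

$$\big(\mathrm{Id}+(\mathrm{Id}-B)^{-1}B_N\big)(\mathrm{Id}-B_N)=\mathrm{Id}+(\mathrm{Id}-B)^{-1}(B-B_N)B_N$$

shows that $\mathrm{Id}-B_N$ is uniformly bounded below for large $N$. Since $B_N$ has finite rank, the inverses exist and are uniformly bounded. Uniform continuity of $f'$ on bounded sets gives (a).

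Let $g=f(x^\star)$. Since the zeros of $x^\star$ are simple and $\omega$ is integrable, $g'$ is absolutely continuous. So the derivative of $G(s,\cdot)g$ has bounded variation, uniformly in $s$. The rule is exact for linear functions on each panel, whence

$$\|F_N(x^\star)\|=\|(\mathcal G-\mathcal G_N)g\|\le CN^{-2}.$$

For small $r$, the map $x\mapsto x-(\mathrm{Id}-B_N)^{-1}F_N(x)$ has Lipschitz constant at most $1/2$ on $\overline U(x^\star,2r)$. It moves the centre by at most $CN^{-2}$. This gives $x_N^\star$ and the first estimate in (b). Off the nodes,

$$(x_N^\star-x^\star)'(s)=Q_N\big(\partial_sG(s,\cdot)(f(x_N^\star)-g)\big)+\Big(Q_N-\int_0^1\Big)\big(\partial_sG(s,\cdot)g\big).$$

This is $O(1/N)$, because the last integrand has uniformly bounded variation.

Under $(\mathcal C_4)$ the solutions form a compact set in $C^2[0,1]$, so all these bounds are uniform. By the implicit function theorem $x_N^\star$ is $C^1$ in $\tau$, and

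$$F_N'(x_N^\star)(\partial_\tau x_N^\star-\varphi)=\mathcal G_N(f'(x_N^\star)\varphi)-\mathcal G(V\varphi)\to0$$

uniformly. Now (c) follows from (a). ∎

We enlarge $N_0$ whenever necessary. By Lemma 2.1, for a small fixed $\eta>0$ the intervals $J_i=[\theta_i-\eta,\theta_i+\eta]$ are disjoint, lie in $[\eta,1-\eta]$, and satisfy

$$x_N^\star\text{ is monotone on }J_i,\qquad |(x_N^\star)'|\asymp1\text{ on }J_i,\qquad |x_N^\star|\ge c\text{ off }\bigcup_iJ_i.\tag{2.2}$$

The same holds for $x^\star$. The function $x_N^\star$ has one zero $\theta_{i,N}$ in $J_i$, and $|\theta_{i,N}-\theta_i|\le CN^{-2}$. Consequently,

$$\delta_N:=\min_{s\text{ a node}}|x_N^\star(s)|\asymp\min_i\operatorname{dist}\big(\theta_{i,N},(\mathbb Z+\Gamma)/N\big)\le\frac1N.\tag{2.3}$$

Let $\Phi_N(x)=x-F_N'(x)^{-1}F_N(x)$, and define

$$K_N=\sup_{0<\|x-x_N^\star\|\le r}\frac{\|\Phi_N(x)-x_N^\star\|}{\|x-x_N^\star\|^2}\in[0,\infty].$$

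Define $K_\infty$ in the same way from $F$ and $x^\star$.

**LEMMA 2.2.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$. Then $K_\infty<\infty$. If $N\ge N_0$ and $0<\varepsilon=\|x-x_N^\star\|\le r$, then*

$$\|\Phi_N(x)-x_N^\star\|\le C\varepsilon^2\Big(1+\frac{\bar\omega(\delta_N+\varepsilon)}N\Big).\tag{2.4}$$

*If $\delta_N>0$, some $x$ with $\varepsilon=\delta_N$ makes the left side at least $c\varepsilon^2\bar\omega(\varepsilon)/N$. If $\delta_N=0$, then for each small $\varepsilon$ some $x$ makes it at least $c\varepsilon^2\omega(\varepsilon)/N$. In particular,*

$$c\,\frac{\bar\omega(\delta_N)}N\le K_N\le C\Big(1+\frac{\bar\omega(\delta_N)}N\Big).\tag{2.5}$$

*Proof.* Set

$$\rho(u,e)=ef'(u+e)-f(u+e)+f(u)=\int_0^etf''(u+t)\,dt.$$

With $e=x-x_N^\star$ we have

$$F_N'(x)\big(x_N^\star-\Phi_N(x)\big)=\mathcal G_N\rho(x_N^\star,e).\tag{2.6}$$

By Lemma 2.1(a), $\|\Phi_N(x)-x_N^\star\|\asymp\|\mathcal G_N\rho(x_N^\star,e)\|$.

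On bounded sets $|f''(t)|\le C\omega(|t|)$. Thus

$$|\rho(u,e)|\le C\varepsilon A(u),\qquad A(u)=\int_{u-\varepsilon}^{u+\varepsilon}\omega(|t|)\,dt.$$

The function $A$ is even and nonincreasing in $|u|$. By Fubini's theorem, $\int_0^MA\le C\varepsilon$ for each fixed $M$. In particular, $A(u)\le C\varepsilon$ for $|u|\ge c$. Moreover,

$$A(u)\le6\varepsilon\,\bar\omega(u+\varepsilon)\qquad(u\ge0).$$

Indeed, for $u<2\varepsilon$ we have $A(u)\le2\int_0^{u+\varepsilon}\omega$. For $u\ge2\varepsilon$ we have $A(u)\le2\varepsilon\,\omega((u+\varepsilon)/3)$, and (2.1) applies.

By (2.2), the values of $x_N^\star$ at the nodes in $J_i$ are $c/N$-separated. The nonnegative ones, in increasing order, are therefore at least $\delta_N,\,c/N,\,2c/N,\dots$, and the same holds for the moduli of the negative ones. There are at most $CN$ nodes. Comparing a monotone sum with an integral, we get

$$\frac1N\sum_{s\text{ a node}}A(x_N^\star(s))\le\frac{2m}NA(\delta_N)+C\varepsilon.$$

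This proves (2.4). For $F$, the substitution $u=x^\star(s)$ on each $J_i$ gives $\int_0^1A(x^\star(s))\,ds\le C\varepsilon$. Hence $K_\infty<\infty$.

For the lower bounds, take a node $s$ with $|x_N^\star(s)|=\delta_N$. It lies in some $J_i$, so $G(s,s)\ge c$. Choose $e$ vanishing at all other nodes, with $\|e\|=|e(s)|$. Then

$$\|\mathcal G_N\rho(x_N^\star,e)\|\ge\frac cN\,|\rho(x_N^\star(s),e(s))|.$$

Note that $f''$ has constant sign on each of $(0,t_0]$ and $[-t_0,0)$. If $\delta_N>0$, take $e(s)=-x_N^\star(s)$. Then

$$|\rho|\ge C_0^{-1}\int_0^{\delta_N}(\delta_N-t)\,\omega(t)\,dt\ge\frac{\delta_N^2\,\bar\omega(\delta_N)}{4C_0}.$$

If $\delta_N=0$, take $e(s)=\varepsilon$, so that $|\rho|\ge\varepsilon^2\omega(\varepsilon)/(2C_0)$. Letting $\varepsilon\to0$ gives (2.5) in this case too. ∎

We next describe the parameters for which a discrete zero falls on a node.

**LEMMA 2.3.** *Assume $(\mathcal C_1)$–$(\mathcal C_4)$. There is $L\ge1$ such that $\theta_i$ and $\theta_{i,N}$, as functions of $\tau$, extend to $L$-bi-Lipschitz bijections of $\mathbb R$ with*

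$$|\theta_{i,N}-\theta_i|\le LN^{-2}.\tag{2.7}$$

*Put*

$$R_N=\{\sigma\in\mathbb R:N\theta_{i,N}(\sigma)\in\mathbb Z+\Gamma\text{ for some }i\},\qquad d_N(\tau)=\operatorname{dist}(\tau,R_N).$$

*Then $\delta_N\asymp d_N$ on $I$. Moreover, $d_N\le L/N$, and each unit interval contains at most $CN$ points of $R_N$.*

*Proof.* By $(\mathcal C_4)$ and Lemma 2.1(c), we may choose $\eta$ so that $|\partial_\tau x_N^\star|\asymp1$ on $J_i$. On $J_i$, the signs of $\partial_\tau x_N^\star$ and $(x_N^\star)'$ are those of $\varphi(\theta_i)$ and $(x^\star)'(\theta_i)$, which do not change along $I$. For nearby $\tau,\tau'$, subtracting the equations that define the two discrete zeros gives

$$a\big(\theta_{i,N}(\tau')-\theta_{i,N}(\tau)\big)+b(\tau'-\tau)=0,$$

where $|a|\asymp|b|\asymp1$ and $a,b$ have these fixed signs. So $\theta_{i,N}$ is monotone and uniformly bi-Lipschitz on $I$. The same holds for $\theta_i$, with the same direction of monotonicity. Continue both outside $I$ with the same slope $1$ or $-1$. This preserves (2.7). The remaining assertions follow from (2.3) and the bi-Lipschitz property. ∎

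We shall use Chebyshev's classical observation on inhomogeneous approximation. If $a/b$ is reduced, $|\xi-a/b|\le b^{-2}$ and $\gamma\in\mathbb R$, then

$$\operatorname{dist}\big(\xi,(\mathbb Z+\gamma)/N\big)\le12N^{-2}\quad\text{for some integer }N\in[b,2b).\tag{2.8}$$

Indeed, $Na$ runs through all residues modulo $b$, so some such $N$ has $\operatorname{dist}(Na/b-\gamma,\mathbb Z)\le1/b$. For this $N$, $\operatorname{dist}(N\xi-\gamma,\mathbb Z)\le3/b$.

The next lemma is an analogue of Khintchine's theorem for the sets $R_N$. Its proof follows the ubiquity method [5].

**LEMMA 2.4.** *Assume $(\mathcal C_1)$–$(\mathcal C_4)$, and let $\psi\ge0$ be nonincreasing.*

(a) *The set $W(\psi)=\{\tau\in\mathbb R:d_N(\tau)<\psi(N)\text{ for infinitely many }N\}$ is null if $\sum N\psi(N)<\infty$, and has full measure otherwise.*

(b) *If $N$ is restricted to powers of $2$, the same holds with the series $\sum2^n\psi(2^n)$.*

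*Proof.* The convergence cases follow from the Borel–Cantelli lemma. For the divergence cases, put $\nu=2$ and $S_n=\bigcup_{2^{n-4}<N\le2^n}R_N$ in (a). Put $\nu=1$ and $S_n=R_{2^n}$ in (b). Fix a compact interval $J$.

We claim that, for large $n$, the points of $J$ within $C2^{-\nu n}$ of $S_n$ have measure at least $|J|/(2L^2)$, with $C$ independent of $J$. In (b) this follows from $d_N\le L/N$.

In (a), let $Q=2^{n-1}$ and $J'=\theta_1(J)$. By Dirichlet's theorem, for each $\xi\in J'$ there is a reduced fraction $a/b$ with $b\le Q$ and $|\xi-a/b|\le1/(bQ)$. The points for which one can take $b\le Q/8$ have measure at most

$$\sum_{b\le Q/8}(b|J'|+3)\frac2{bQ}\le\frac{|J'|}4+O\Big(\frac{\log Q}Q\Big)\le\frac{|J'|}2.$$

For every other $\xi=\theta_1(\tau)$, (2.8) and (2.7) give $N\in(2^{n-4},2^n]$ with $d_N(\tau)\le L(12+L)N^{-2}$. This proves the claim.

Let $P_n$ be a maximal $2^{-\nu n}$-separated subset of $S_n\cap J$. By the claim, for large $n$,

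$$\kappa\,2^{\nu n}|J|\le\#P_n\le2\cdot2^{\nu n}|J|,$$

with $\kappa>0$ independent of $J$. Set

$$\ell_n=\min\{\psi(2^n),2^{-\nu n-1}\},\qquad a_n=2^{\nu n}\ell_n,\qquad E_n=\bigcup_{\sigma\in P_n}(\sigma-\ell_n,\sigma+\ell_n).$$

Then $\sum a_n=\infty$, by Cauchy condensation in case (a), and $|E_n|\ge2\kappa a_n|J|$. For $n\le k$, an interval of $E_n$ meets at most $2\ell_n2^{\nu k}+2$ intervals of $E_k$. Hence

$$|E_n\cap E_k|\le8|J|\big(a_na_k+2^{\nu(n-k)}a_k\big).$$

Writing $\Sigma_M=\sum_{n\le M}a_n$, we obtain $\sum_{n,k\le M}|E_n\cap E_k|\le16|J|(\Sigma_M^2+2\Sigma_M)$.

The Kochen–Stone lemma [12] states that measurable subsets of a bounded interval with $\sum|E_n|=\infty$ satisfy

$$|\limsup E_n|\ge\limsup_{M\to\infty}\frac{(\sum_{n\le M}|E_n|)^2}{\sum_{n,k\le M}|E_n\cap E_k|}.$$

Thus $|\limsup E_n|\ge\kappa^2|J|/4$. The set $\limsup E_n$ lies in $J$ and, as $\psi$ is nonincreasing, in the set under study. Since $J$ is arbitrary, Lebesgue's density theorem gives full measure. ∎

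The last lemma gives the analogues of the dimension theorems of Jarník and Besicovitch.

**LEMMA 2.5.** *Assume $(\mathcal C_1)$–$(\mathcal C_4)$, and let*

$$Z_\mu=\{\tau\in I:\liminf_{N\to\infty}N^\mu d_N(\tau)=0\}.$$

(a) *If $\mu>2$, then $\dim_HZ_\mu=2/\mu$.*

(b) *The set $I\setminus Z_2$ is null and has Hausdorff dimension $1$.*

*Proof.* (a) Cover $Z_\mu$ by the intervals of radius $N^{-\mu}$ about the points of $R_N$, for all large $N$. Since $\sum N^{1-\mu s}<\infty$ for $s>2/\mu$, we get $\dim_HZ_\mu\le2/\mu$.

For the converse we use the mass transference principle [6]. It states the following for $0<s<1$ and intervals with centres $\sigma_k$ and radii $\ell_k\to0$. If almost every real number lies in infinitely many of the concentric intervals of radii $\ell_k^s$, then the points lying in infinitely many of the original intervals have infinite $s$-dimensional Hausdorff measure in every interval.

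Take the centres in $R_N\cap[-N,N]$, the radii $N^{-\mu'}$ with $\mu'>\mu$, and $s=2/\mu'$. The hypothesis holds by Lemma 2.4 with $\psi(N)=N^{-2}$. So $\dim_HZ_\mu\ge2/\mu'$, and we let $\mu'\downarrow\mu$.

(b) The set is null by Lemma 2.4 with $\psi(N)=1/(N^2\log N)$.

For the dimension, assume $N_0>4L$ and let $T$ be a large even integer. We construct nested families $\mathcal J_n$ of closed intervals of length $T^{-n}$, all of whose points $\tau$ satisfy

$$b\,|b\theta_i(\tau)-a|\ge T^{-4/3}\qquad(a\in\mathbb Z,\ b\in\mathbb N,\ b^2\le T^{n-1},\ 1\le i\le m),\tag{2.9}$$

$$N^2d_N(\tau)\ge T^{-2}\qquad(N\ge N_0,\ N^2\le T^{n-1}).\tag{2.10}$$

For $\mathcal J_1$ take any one subinterval of $I$ of length $1/T$. Then (2.9) holds because $\theta_i(I)$ is a compact subset of $(0,1)$, and (2.10) is void.

Divide $J\in\mathcal J_n$ into $T$ equal parts. We count the parts on which (2.9) or (2.10) fails for $n+1$. Implied constants are independent of $T$ and $n$.

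A new failure of (2.9) requires $|\theta_i(\tau)-a/b|<T^{-n-1/3}$ with $b^2\le T^n$. Distinct fractions with such denominators are $T^{-n}$-separated. So $O(1)$ fractions occur, and each spoils $O(T^{2/3})$ parts.

A new failure of (2.10) requires a point $\sigma\in R_N$ with $|\tau-\sigma|<T^{-n-1}$ and $T^{n-1}<N^2\le T^n$. Each such $\sigma$ spoils at most three parts. It is determined by an equation $N\theta_{i,N}(\sigma)=j+\gamma$.

Fix $i$ and $\gamma$, and let $\xi$ be the value of $\theta_i$ at the midpoint of $J$. Cover the range of $N$ by $O(\log T)$ blocks $[Q,2Q)$ with $N_0\le Q\le T^{n/2}$. The point $\sigma$ is within $T^{-n}\le N^{-2}$ of the midpoint. By (2.7), the integer pairs $(N,j)$ belonging to one block satisfy

$$Q\le N<2Q,\qquad|N\xi-j-\gamma|\le2L/Q.$$

This parallelogram has area $4L$. If the pairs are not collinear, Pick's theorem bounds their number by $8L+2$.

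Suppose instead that there are $l+1\ge2$ pairs on a line with primitive direction $(b,a)$. We can take $b\ge1$, since $4L/Q<1$. Subtracting the two extreme pairs gives

$$lb\le Q,\qquad l\,|b\xi-a|\le4L/Q.$$

If $b^2>T^{n-1}$, then $l\le T^{1/2}$. Otherwise (2.9) applies at the midpoint, and the product of the two inequalities gives $l^2\le4LT^{4/3}$.

In all, $O(T^{2/3}\log T)$ parts are spoiled. For large $T$ we can therefore keep $T/2$ parts of every $J$. By (2.10), the resulting Cantor set lies in $I\setminus Z_2$. The measure giving equal mass to the intervals of each generation shows that its dimension is at least $\log(T/2)/\log T$ (the mass distribution principle [9, Ch. 4]). Let $T\to\infty$. ∎

We can now prove the main results. The first concerns an individual solution.

**THEOREM 2.6.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$. Then Newton's method for $F$ converges locally quadratically to $x^\star$. If $0\in\Gamma$, or if $x^\star$ has an irrational zero, then*

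$$K_N\ge cN\int_0^{N^{-2}}\omega(t)\,dt\qquad\text{for infinitely many }N.$$

*Proof.* The first assertion follows from $K_\infty<\infty$. For the second, some zero $\theta_i$ is within $12N^{-2}$ of a node for infinitely many $N$. If $\theta_i$ is irrational, this follows from Dirichlet's theorem and (2.8). If $\theta_i$ is rational and $0\in\Gamma$, take the multiples of its denominator. By (2.3),

$$\delta_N\le CN^{-2}\qquad\text{for infinitely many }N.\tag{2.11}$$

Apply (2.5) and (2.1). ∎

**THEOREM 2.7.** *Assume $(\mathcal C_1)$–$(\mathcal C_4)$.*

(a) *If $\int_0^1\omega^2<\infty$, then $\limsup K_N<\infty$ for almost every $\tau\in I$. Otherwise $\limsup K_N=\infty$ for almost every $\tau\in I$.*

(b) *The same dichotomy holds for $\limsup K_{2^n}$, with the condition $\int_0^1\omega(t)\log(1/t)\,dt<\infty$.*

(c) *If $\omega$ is unbounded, then along any prescribed infinite set of integers $N$ we have $\limsup K_N=\infty$ for a residual set of $\tau\in I$.*

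*Proof.* For $M\in\mathbb N$ put

$$\psi_M(N)=|\{t\in(0,1):\bar\omega(t)>MN\}|.$$

For $0\le t<1$, the inequalities $\bar\omega(t)>MN$ and $t<\psi_M(N)$ are equivalent. By (2.5), (2.1) and Lemma 2.3,

$$\limsup K_N=\infty\iff\tau\in\bigcap_MW(\psi_M).$$

The same holds with $N$ restricted to powers of $2$. For each $M$, Fubini's theorem gives

$$\sum N\psi_M(N)<\infty\iff\int_0^1\bar\omega^2<\infty,\qquad\sum2^n\psi_M(2^n)<\infty\iff\int_0^1\bar\omega<\infty.$$

By Hardy's inequality, $\int_0^1\omega^2\le\int_0^1\bar\omega^2\le4\int_0^1\omega^2$. Also, $\int_0^1\bar\omega=\int_0^1\omega(t)\log(1/t)\,dt$. Lemma 2.4 now gives (a) and (b).

For (c), choose $\psi(N)>0$ with $\bar\omega(\psi(N))\ge N^2$. Since $d_N\le L/N$, the parameters with $d_N<\psi(N)$ for infinitely many of the prescribed $N$ form a dense $G_\delta$ set. For these $N$, $K_N\ge cN$. ∎

**REMARK 2.8.** We compare these results with earlier ones.

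(a) The proof that $K_\infty<\infty$ exploits the smallness of the set where $x^\star$ is near the singularity. This idea is familiar from semismooth Newton methods [15], [16].

(b) The effect of Diophantine approximation on Riemann sums of singular functions, including the role of the exponent $1/2$ and of square integrability, goes back to Ursell [17] and to Marcinkiewicz and Zygmund [14]. The better behaviour of dyadic sums is due to Jessen [11]. For quadrature rules see [7], [13]. In those problems the singularity is fixed. Here it moves with $N$ by up to $CN^{-2}$, while the approximations that decide the threshold are finer than $N^{-2}$. Lemmas 2.3–2.5 deal with this displacement.

(c) There is no conflict with mesh independence at a fixed tolerance: for fixed $\varepsilon$, the second term of (2.4) tends to $0$ as $N\to\infty$. What fails is a quadratic estimate valid for all small errors and all fine meshes at once.

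## 3. Applications

From now on, except in Example 3.4, $f$ is given by (1.3). Then $(\mathcal C_1)$ holds with $\omega(t)=t^{p-1}$, and $\bar\omega=\omega/p$. Under the hypotheses of Theorem 2.6 we get $K_N\ge cN^{1-2p}$ for infinitely many $N$.

More generally, we say that *the order $q$ is mesh-uniform* if there is a constant $M$, which may depend on the solution, such that for all large $N$,

$$\|\Phi_N(x)-x_N^\star\|\le M\|x-x_N^\star\|^q\qquad\big(x\in\overline U(x_N^\star,r)\big).$$

By (2.4), the order $1+p$ is always mesh-uniform.

**THEOREM 3.1.** *Let $f$ be given by (1.3), assume $(\mathcal C_2)$ and $(\mathcal C_3)$, and let $1+p<q\le2$.*

(a) *Let $q>p+3/2$. If $0\in\Gamma$ or $x^\star$ has an irrational zero, then the order $q$ is not mesh-uniform.*

(b) *Let $q=p+3/2$ and assume $(\mathcal C_4)$. The parameters for which the order $q$ is mesh-uniform form a null set of Hausdorff dimension $1$.*

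(c) *Let $q<p+3/2$ and assume $(\mathcal C_4)$. The parameters for which the order $q$ is not mesh-uniform form a set of Hausdorff dimension $2(q-1-p)<1$.*

*Proof.* Put $\mu=1/(q-1-p)$. We claim that the order $q$ is mesh-uniform if and only if

$$\liminf_{N\to\infty}N^\mu\delta_N>0.\tag{3.1}$$

If (3.1) holds, use (2.4) and

$$N^{-1}\varepsilon^2(\delta_N+\varepsilon)^{p-1}\le N^{-1}\delta_N^{-1/\mu}\varepsilon^q.$$

Conversely, let the order $q$ be mesh-uniform and let $N$ be large. If $\delta_N=0$, Lemma 2.2 gives $c\varepsilon^{1+p}/N\le M\varepsilon^q$ for all small $\varepsilon$, which is impossible. So $\delta_N>0$, and the same lemma gives $c\delta_N^{1+p}/N\le M\delta_N^q$. This is (3.1).

The three cases correspond to $\mu<2$, $\mu=2$ and $\mu>2$. The first follows from (2.11), and the other two from Lemmas 2.3 and 2.5. ∎

Taking $q=2$ gives the third statement of the introduction.

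The lower bounds so far come from specially chosen errors. For convex problems they describe every Newton sequence near the solution. The smallness condition below is condition (3.10) of [4], imposed at $x^\star$.

**THEOREM 3.2.** *Let $f$ be given by (1.3) with $\lambda\ge0$. Assume $(\mathcal C_2)$ and $\|f'(x^\star)\|<8$, and use the three-point difference scheme. Let $r$ be sufficiently small, let $N\ge N_0$, and let $x_0\in\overline U(x_N^\star,r)$ differ from $x_N^\star$ at some node. Then the errors $\varepsilon_n=\|x_n-x_N^\star\|$ of the iterates $x_{n+1}=\Phi_N(x_n)$ are positive, tend to $0$, and satisfy*

$$\varepsilon_{n+1}\asymp\varepsilon_n^2\Big(1+\frac{(\delta_N+\varepsilon_n)^{p-1}}N\Big)\qquad(n\ge1).\tag{3.2}$$

*If $\delta_N>0$, the lower and upper limits of $\varepsilon_{n+1}/\varepsilon_n^2$ are both comparable to $K_N$. If $\delta_N=0$, the order of convergence is exactly $1+p$.*

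*Proof.* Choose $r$ so small that $\|f'(x)\|<8$ on $\overline U(x^\star,2r)$ and that (2.4) gives $\varepsilon_{n+1}\le\varepsilon_n/2$. The upper bound in (3.2) is (2.4).

Let $n\ge0$ and $w=x_N^\star-x_{n+1}$. By (2.6), $w$ is piecewise linear, vanishes at $0$ and $1$, and satisfies

$$-\Delta_Nw-f'(x_n)w=\rho(x_N^\star,x_n-x_N^\star)$$

at the nodes. Since $f''(t)\ge p|t|^{p-1}$, we have

$$\rho(u,e)\ge\frac p2\,e^2(|u|+|e|)^{p-1}\qquad(e\ne0).\tag{3.3}$$

So the right side of the difference equation is nonnegative and, by induction, not identically zero. In particular $\varepsilon_{n+1}>0$.

The least eigenvalue of $-\Delta_N$ is $4N^2\sin^2(\pi/(2N))\ge8$. Thus $-\Delta_N-f'(x_n)$ is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. Hence $w\ge0$ and $(-\Delta_N+8)w\ge0$.

The function $b(s)=(\exp(3s)-1)/(\exp(3)-1)$ satisfies $(-\Delta_N+8)b\le0$, $b(0)=0$ and $b\le1$. Take a node where $w$ is largest. The discrete maximum principle gives $w(s)\ge\|w\|b(s)$ at the nodes to its left, and $w(s)\ge\|w\|b(1-s)$ at those to its right. Therefore, at all nodes,

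$$|x_n(s)-x_N^\star(s)|\ge c\min(s,1-s)\,\varepsilon_n\qquad(n\ge1).$$

Now evaluate $\mathcal G_N\rho(x_N^\star,x_n-x_N^\star)$ at $1/2$ and use (3.3). All terms are nonnegative. The nodes in $[1/4,3/4]$ contribute at least $c\varepsilon_n^2$. A node with $|x_N^\star|=\delta_N$ contributes at least $c\varepsilon_n^2(\delta_N+\varepsilon_n)^{p-1}/N$. This proves (3.2). The last two assertions follow by letting $n\to\infty$ and using (2.5) and $\varepsilon_{n+1}/\varepsilon_n^2\le K_N$. ∎

**EXAMPLE 3.3.** Consider

$$x''+|x|^{1+p}+\tfrac12x^2=0,\qquad x(0)=1,\quad x(1)=\tau\in[-1,0).\tag{3.4}$$

For $p=1/2$ this is the test problem of [4] with one boundary value changed.

On $[-2,2]$ we have $|f|\le6$ and $|f'|\le6$, while $\|\mathcal G\|=1/8$. So $x\mapsto y+\mathcal Gf(x)$ is a contraction of $\overline U(0,2)$. Its fixed point $x^\star$ is regular, depends continuously on $\tau$, and is concave with exactly one zero. The function $\varphi$ solves

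$$\varphi''+f'(x^\star)\varphi=0,\qquad\varphi(0)=0,\quad\varphi(1)=1.$$

Since $6<\pi^2$, Sturm's comparison theorem gives $\varphi>0$ on $(0,1]$. Thus $(\mathcal C_4)$ and the hypotheses of Theorem 3.2 hold on every compact interval $I\subset[-1,0)$.

Newton's method for (3.4) converges locally quadratically for all $\tau$ and $p$. For the three-point scheme, the constants $K_N$, and with them the asymptotic error constants of the Newton sequences, behave as follows.

| Exponent | Set of $\tau$ with $\limsup K_N<\infty$ |
|---|---|
| $0<p<1/2$ | empty |
| $p=1/2$ | null, of Hausdorff dimension $1$ |
| $1/2<p<1$ | of full measure, with complement of dimension $2(1-p)$ |

For $p=1/2$, (2.5) shows that $1+K_N\asymp1+(N^2d_N)^{-1/2}$. Apply Lemma 2.4 with $\psi(N)=1/(MN^2\log N)$, $M\in\mathbb N$, and with $\psi(N)=N^{-2}(\log N)^{-2a}$. We find that, for almost every $\tau$,

$$\limsup_{N\to\infty}\frac{K_N}{\sqrt{\log N}}=\infty,\qquad K_N=O\big((\log N)^a\big)\quad\text{for every }a>1/2.$$

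On dyadic meshes, $\limsup K_{2^n}<\infty$ for almost every $\tau$, whatever $p\in(0,1)$ is.

**EXAMPLE 3.4.** Dyadic refinement can also fail. Let $\omega(t)=1/(t\log^2(1/t))$ for $0<t\le\exp(-2)$, continued as a constant. Define $f$ by $f''(t)=\omega(|t|)$ and $f(0)=f'(0)=0$. Choose $\alpha>0$ so small that $|f'|\le1$ on $[-2\alpha,2\alpha]$, and let $\beta=\tau\in[-\alpha,-\alpha/2]$.

The argument of Example 3.3, on $\overline U(0,2\alpha)$, verifies $(\mathcal C_2)$ and $(\mathcal C_4)$. Here $\omega$ is integrable on $(0,1)$, but $\omega(t)\log(1/t)$ is not. So $K_\infty<\infty$ for every $\tau$, whereas for each rule satisfying $(\mathcal C_3)$ we have $\limsup K_{2^n}=\infty$ for almost every $\tau$.

**REMARK 3.5.** In Example 3.3 the growth of $K_N$ occurs only along a subsequence. We have

$$\operatorname{dist}(N\theta_1,\mathbb Z)+\operatorname{dist}((N+1)\theta_1,\mathbb Z)\ge\operatorname{dist}(\theta_1,\mathbb Z)>0.$$

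Hence, of any two consecutive large integers, at least one satisfies $\delta_N\ge c/N$, and then $K_N\le C$ by (2.5). Adding one panel to a bad mesh therefore removes the loss.

## Conclusion

The local quadratic convergence of Newton's method for the Hammerstein equation of [4] extends to regular sign-changing solutions with nonzero boundary values. For composite quadrature rules satisfying $(\mathcal C_3)$ and almost all data in a transversal family, it is uniform over all fine meshes exactly when $\omega$ is square integrable near $0$. For the nonlinearity $|t|^{1+p}+\lambda t^2$ this means $p>1/2$.

## References

[1] E. L. Allgower, K. Böhmer, F. A. Potra and W. C. Rheinboldt, *A mesh-independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal. 23 (1986), 160–169.

[2] P. M. Anselone, *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1971.

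[3] I. K. Argyros, *A mesh-independence principle for nonlinear operator equations and their discretizations under mild differentiability conditions*, Computing 45 (1990), 265–268.

[4] I. K. Argyros and S. Hilout, *On the convergence of Newton's method under $\omega^\star$-conditioned second derivative*, Appl. Math. (Warsaw) 38 (2011), 341–355.

[5] V. Beresnevich, D. Dickinson and S. Velani, *Measure theoretic laws for lim sup sets*, Mem. Amer. Math. Soc. 179 (2006), no. 846.

[6] V. Beresnevich and S. Velani, *A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures*, Ann. of Math. 164 (2006), 971–992.

[7] P. J. Davis and P. Rabinowitz, *Ignoring the singularity in approximate integration*, SIAM J. Numer. Anal. 2 (1965), 367–383.

[8] J. A. Ezquerro and M. A. Hernández, *On an application of Newton's method to nonlinear operators with ω-conditioned second derivative*, BIT 42 (2002), 519–530.

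[9] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, Wiley, Chichester, 1990.

[10] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program. 101 (2004), 151–184.

[11] B. Jessen, *On the approximation of Lebesgue integrals by Riemann sums*, Ann. of Math. 35 (1934), 248–251.

[12] S. Kochen and C. Stone, *A note on the Borel–Cantelli lemma*, Illinois J. Math. 8 (1964), 248–251.

[13] D. S. Lubinsky and P. Rabinowitz, *Rates of convergence of Gaussian quadrature for singular integrands*, Math. Comp. 43 (1984), 219–242.

[14] J. Marcinkiewicz and A. Zygmund, *Mean values of trigonometrical polynomials*, Fund. Math. 28 (1937), 131–166.

[15] A. Schiela, *A continuity result for Nemyckii operators and some applications in PDE constrained optimal control*, ZIB-Report 06-41, Berlin, 2006.

[16] M. Ulbrich, *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, SIAM, Philadelphia, PA, 2011.

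[17] H. D. Ursell, *On the behaviour of a certain sequence of functions derived from a given one*, J. London Math. Soc. 12 (1937), 229–232.

[18] M. Weiser, A. Schiela and P. Deuflhard, *Asymptotic mesh independence of Newton's method revisited*, SIAM J. Numer. Anal. 42 (2005), 1830–1845.
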